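# A PRODUCT PROOF OF WARNING-BOUNDARY RECOVERY UNDER EXACT SAFE NULLS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A valid test at every lead does not ensure that a warning boundary is located correctly, because the test at the boundary must also reject. Anonymous (2027) bounds the resulting error by treating the episodes and the Monte Carlo draws separately, with an exponential-moment bound for each. We give a shorter proof that handles both in one expectation. Each replicate receives a product of linear factors as its weight. The arithmetic–geometric mean inequality shows that the weight is large whenever the replicate counts against rejection, and also that its mean is small. The proof is self-contained and invokes no concentration theorem, conditional tail probability, or binomial distribution. It establishes the full theorem under the same assumptions. It also removes the additive Monte Carlo error term and covers every resampling budget at which rejection is possible.

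## 1 INTRODUCTION

A failure-warning system can act only once an asset behaves differently from its safe state. Anonymous (2027) estimates the earliest such point from $N$ failure episodes. A randomization test with $B$ replicates is run at each of $H$ leads, and the estimate $\widehat h$ is the largest lead rejected at level $\alpha/H$. Theorem 1 of that paper states that, when the true boundary $h^\star$ has a score gap $\delta$ and $B\ge 4H/\alpha$,

$$\Pr(\widehat h\ne h^\star)\le \alpha+\frac{4H}{\alpha}e^{-N\delta^2/2}+e^{-\alpha B/(12H)}. \tag{1}$$

Most of the original proof concerns the test at $h^\star$. It first shows that an ideal test with unlimited resampling would probably reject by a margin. It then shows that the actual test probably follows the ideal one. This intermediate comparison accounts for the second concentration argument, the factor four in the budget, and the last term of Equation (1).

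We prove the theorem without that comparison. Our contributions are:

- A complete proof from symmetry, counting, and the arithmetic–geometric mean (AM–GM) inequality. The whole argument is in Appendix A.
- A stronger conclusion from the same argument. The last term of Equation (1) disappears, and $B+1\ge H/\alpha$ suffices.
- An optional refinement that reduces the dependence on $H/\alpha$ to a square root, with an example showing that this power cannot be lowered.

## 2 RELATED WORK

**Validity of randomization tests.** The plus-one value is discussed by Phipson & Smyth (2010). Proving validity by applying an independent uniform group element is a classical device; see Hoeffding (1952) and, for sampled transformations, Hemerik & Goeman (2018). Our treatment of the safe leads is this argument specialized to cyclic shifts. We include it for completeness and claim no novelty for it.

**Power with finitely many replicates.** Power is often analyzed through the conditional binomial law of the number of replicates that reach the observed statistic (Cha et al., 2026). Anonymous (2027) takes this route, in the only earlier proof of Equation (1) that we know. Applying Markov's inequality directly to such a count appears in the analysis of independence tests by Berrett et al. (2021), and our first-moment step follows that idea. Consistency with about the smallest feasible budget is known in other settings (Rindt et al., 2021; Kim & Schrab, 2023). Domingo-Enrich et al. (2025) obtain finite-sample guarantees at that budget through a quantile comparison. Here we average weights whose expectations factor exactly, so no tail or quantile estimate has to be supplied.

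**Elementary tail bounds.** The rate $(1-\delta^2)^{N/2}$ for a single bounded sum is a case of Theorem 1 of Hoeffding (1963), whose proof also uses convexity and AM–GM. Our product inequality is his convexity step with the best parameter already inserted. Products of linear factors are also the capital processes used in testing by betting (Waudby-Smith & Ramdas, 2024). Our contribution is to sum these products over replicates, which replaces the entire two-stage boundary analysis.

## 3 PROBLEM FORMULATION

We use the construction and assumptions of Anonymous (2027, Appendix B). Fix positive integers $N,H,m,B$ and a level $\alpha\in(0,1)$. At lead $\ell\in\{1,\dots,H\}$, episode $j$ supplies a pool $(Y_{j\ell0},\dots,Y_{j\ell m})$. Position zero holds the pre-event state, and the other positions hold safe references. A fixed measurable rule $g(y;\mathcal R)\in[0,1]$, which ignores the order of $\mathcal R$, assigns the scores

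$$a_{j\ell}(r)=g\big(Y_{j\ell r};\{Y_{j\ell q}:q\ne r\}\big),\qquad r=0,\dots,m.$$

We read positions modulo $m+1$. A choice of one position in each episode is then an element $u$ of the group $G=(\mathbb Z/(m+1)\mathbb Z)^N$, and its statistic is

$$T_\ell(u)=\frac1N\sum_{j=1}^N a_{j\ell}(u_j).$$

The observed statistic is $T_\ell(0)$. At each lead, draw $U_\ell^1,\dots,U_\ell^B$ independently and uniformly from $G$, independently of the data, and put

$$C_\ell=\#\{b:T_\ell(U_\ell^b)\ge T_\ell(0)\},\qquad p_{N,B}(\ell)=\frac{1+C_\ell}{B+1}.$$

Lead $\ell$ is *rejected* when $p_{N,B}(\ell)\le\alpha/H$. The estimate $\widehat h$ is the largest rejected lead, or zero when none is rejected. Since $C_\ell$ is an integer,

$$\ell\text{ is rejected}\iff 1+C_\ell\le k,\qquad k=\lfloor\alpha(B+1)/H\rfloor. \tag{2}$$

For a boundary $h^\star\in\{0,\dots,H\}$, the assumptions are:

- **(A1) Independence.** The $N$ episodes are independent.
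- **(A2) Safe nulls.** At each $\ell>h^\star$, every pool is jointly exchangeable.
- **(A3) Boundary gap.** If $h^\star\ge1$, then $\mathbb E[T_{h^\star}(0)-T_{h^\star}(U^1_{h^\star})]\ge\delta>0$.

Episodes may have different distributions, scores may tie, and tests at different leads may be dependent.

## 4 METHOD

The estimate is correct exactly when $h^\star$ is rejected and no larger lead is. We use one device for each requirement.

### 4.1 A RANDOM SHIFT AT SAFE LEADS

Rotating an exchangeable pool does not change its law. After a uniform rotation of every pool, the observed position becomes one more uniform draw. The observed statistic is therefore no more likely than any replicate to be among the $k$ largest.

### 4.2 A PRODUCT WEIGHT AT THE BOUNDARY

Let $X_j^b$ be the observed score minus the score drawn by replicate $b$ in episode $j$. We give that replicate the weight $\prod_j(1-\delta X_j^b)$. Every replicate that reaches the observed statistic weighs at least $(1-\delta^2)^{N/2}$. The mean weight is at most the square of this number, so such replicates are rare.

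For example, take $N=2$ and $\delta=0.6$. The differences $(1,-1)$ produce a tie and have weight $0.4\times1.6=0.64$. No pair with a nonpositive sum weighs less, while the mean weight is at most $0.64^2$.

## 5 STATISTICAL PROPERTIES

**Recovering the boundary.** The two devices give the following result, proved in Appendix A.

**Theorem 1 (Boundary recovery).** *Assume (A1)–(A3). If $h^\star=0$, then $\Pr(\widehat h\ne0)\le\alpha$ for every $B$. If $h^\star\ge1$ and $B+1\ge H/\alpha$, then*

$$\Pr(\widehat h\ne h^\star)\le\alpha+\frac{2H}{\alpha}(1-\delta^2)^{N/2}. \tag{3}$$

*In particular, Equation (1) holds whenever $B\ge4H/\alpha$.*

The budget condition is necessary. If $B+1<H/\alpha$, then $k=0$ and no lead can be rejected.

For example, take $H=30$, $\alpha=0.05$, $N=100$, and $\delta=0.5$. Equation (1) requires $B\ge2400$ and gives about $0.78$ at that budget. Equation (3) gives less than $0.051$ for every $B\ge599$.

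**Dependence on the testing level.** All replicates are compared with the same observed statistic. Factoring its contribution out of the weights improves the bound further.

**Proposition 1 (Square-root refinement).** *Equation (3) remains true with $\sqrt{2H/\alpha}$ in place of $2H/\alpha$. It does not remain true with $K(H/\alpha)^s$ for any absolute constants $K$ and $s<1/2$.*

Appendix B proves this statement. It is not used in the proof of Theorem 1.

## 6 DISCUSSION

Table 1 compares the two proofs step by step.

Table 1: Steps needed to obtain Equation (1). Both proofs also use a union bound over leads.

| Task | Anonymous (2027) | Appendix A |
|---|---|---|
| Safe leads | Condition on unordered pools, then rank | Shift, then rank |
| Episode variation | Hoeffding's exponential-moment bound, optimized over a parameter | AM–GM, used twice |
| Ideal test | Introduce a conditional tail probability and split at $\alpha/(4H)$ by Markov's inequality | Not needed |
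| Law of the count | Conditional binomial law and stochastic domination | Not needed |
| Monte Carlo variation | A second exponential-moment bound and a numerical estimate | Linearity of expectation |

One could also combine the known first-moment bound on the count with Hoeffding's inequality. Written out in full, that route still needs an exponential-moment estimate and a choice of its parameter. The product weight avoids both steps, because its expectation is an explicit function of the episode means.

The simplification concerns the analysis only. The estimator is unchanged, and its guarantee still depends on independent episodes and exactly exchangeable safe pools.

## 7 CONCLUSION

Boundary recovery can be proved without comparing the Monte Carlo test with an ideal one. A random shift controls the safe leads, and one expectation of a sum of products controls the boundary. The resulting bound implies the original theorem and holds at every budget that permits rejection.

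## AI USE STATEMENT

An AI model developed and wrote this paper. The proofs have not been checked by a proof assistant.

## A PROOF OF THE RECOVERY BOUND

*Proof of Theorem 1.* We work at one lead at a time and omit its index.

**Safe leads.** Fix $\ell>h^\star$ and $v\in G$. Replacing each $Y_{jr}$ by $Y_{j,r+v_j}$ preserves the joint law of the pools, by (A1) and (A2). Since $g$ ignores the order of the references, this replacement turns $T(\cdot)$ into $T(v+\cdot)$. Hence, for $V$ uniform on $G$ and independent of everything else,

$$\big(T(0),T(U^1),\dots,T(U^B)\big)\overset{d}{=}\big(T(V),T(V+U^1),\dots,T(V+U^B)\big).$$

The $B+1$ arguments on the right are independent, uniform, and independent of $T$. Both vectors are therefore exchangeable.

Call an entry *high* if at most $k$ entries, including itself, are at least as large. There are at most $k$ high entries, as one sees by applying the definition to the smallest of them. By Equation (2), rejection means that the first entry is high, which has probability at most $k/(B+1)\le\alpha/H$. Summing over the safe leads gives

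$$\Pr(\widehat h>h^\star)\le\alpha. \tag{4}$$

This settles the case $h^\star=0$.

**The boundary.** At $\ell=h^\star\ge1$, put $X_j^b=a_j(0)-a_j(U_j^b)\in[-1,1]$. By (A3), the means $\mu_j=\mathbb EX_j^b$ average at least $\delta$. Also $\delta<1$, since $X_j^b=0$ with positive probability. Define the positive weights

$$W_b=\prod_{j=1}^N(1-\delta X_j^b).$$

For $x\in[-1,1]$, weighted AM–GM gives

$$1-\delta x=\frac{1+x}{2}(1-\delta)+\frac{1-x}{2}(1+\delta)\ \ge\ \sqrt{1-\delta^2}\,\Big(\frac{1-\delta}{1+\delta}\Big)^{x/2}. \tag{5}$$

A replicate counted by $C$ has $\sum_jX_j^b\le0$, so multiplying Equation (5) over $j$ shows that $W_b\ge(1-\delta^2)^{N/2}$. The boundary goes unrejected exactly when there are at least $k$ such replicates. Therefore

$$k(1-\delta^2)^{N/2}\Pr(C\ge k)\ \le\ \mathbb E\sum_{b=1}^BW_b\ =\ B\prod_{j=1}^N(1-\delta\mu_j)\ \le\ B(1-\delta^2)^N. \tag{6}$$

The equality uses the independence of $X_1^b,\dots,X_N^b$ for each fixed $b$, and the last inequality is AM–GM.

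**Combining the errors.** The budget condition gives $k\ge1$, so $\alpha B/H<k+1\le2k$ and $B/k\le2H/\alpha$. If $\widehat h\ne h^\star$, then either $\widehat h>h^\star$ or the boundary is unrejected. Equations (4) and (6) thus give Equation (3). Equation (1) follows from $1-\delta^2\le e^{-\delta^2}$. $\square$

## B FURTHER PROPERTIES OF THE ESTIMATOR

### B.1 The square-root refinement

*Proof of Proposition 1.* At the boundary, set

$$Z_0=\prod_{j=1}^N\big(1-\delta[2a_j(0)-1]\big),\qquad Z_b=\prod_{j=1}^N\big(1-\delta[1-2a_j(U_j^b)]\big),\quad b=1,\dots,B.$$

For each $b$, the $2N$ bracketed quantities in $Z_0Z_b$ lie in $[-1,1]$ and sum to $2\sum_jX_j^b$. By Equation (5), every replicate counted by $C$ has $Z_0Z_b\ge(1-\delta^2)^N$.

The means of these $2N$ quantities average at least $\delta$. Independence within each product, followed by AM–GM over all $2N$ factors, gives $\mathbb EZ_0\,\mathbb EZ_b\le(1-\delta^2)^{2N}$. By Cauchy–Schwarz,

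$$\sqrt k\,(1-\delta^2)^{N/2}\Pr(C\ge k)\le\mathbb E\sqrt{Z_0\textstyle\sum_{b=1}^BZ_b}\le\sqrt{\mathbb EZ_0\textstyle\sum_{b=1}^B\mathbb EZ_b}\le\sqrt B\,(1-\delta^2)^N.$$

Together with $B/k\le2H/\alpha$ and Equation (4), this proves the first claim.

For the second claim, take $N=H=h^\star=1$, the deterministic pool $(1,0,\dots,0)$, and $g(y;\mathcal R)=y$. Let $B=m$ and $\alpha=1/(m+1)$. The assumptions hold with $\delta=m/(m+1)$, and $k=1$. Recovery fails when some replicate draws position zero, which has probability

$$1-\Big(\frac{m}{m+1}\Big)^m\ge\frac12.$$

Since $1-\delta^2\le2/(m+1)$, the proposed bound is at most $(m+1)^{-1}+\sqrt2\,|K|(m+1)^{s-1/2}$. For $s<1/2$ this tends to zero as $m\to\infty$, a contradiction. $\square$

### B.2 Gradual boundaries and consistency

The two parts of Appendix A need not refer to the same lead. Let $1\le\ell_-\le\ell_+\le H$. Suppose that the episodes are independent, the pools are exchangeable beyond $\ell_+$, and the gap at $\ell_-$ is at least $\delta_->0$. Apply Equation (4) beyond $\ell_+$ and Equation (6) at $\ell_-$. For $B+1\ge H/\alpha$, this gives

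$$\Pr\big(\widehat h\notin[\ell_-,\ell_+]\big)\le\alpha+\frac{2H}{\alpha}(1-\delta_-^2)^{N/2},$$

which implies the localization bound of Anonymous (2027, Appendix B.4).

For fixed $H$ and $\delta$, Equation (3) tends to zero when $\alpha_N\to0$, $\log(1/\alpha_N)=o(N)$, and $B_N+1\ge H/\alpha_N$. The further condition $\alpha_NB_N/H\to\infty$ in the original consistency statement can therefore be dropped.
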